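# Seeing through Unknown Cross-Talk: Blind Recovery below the Parameter Count for Linear Random Sensing Models

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study blind calibration when the sensors are mixed by an unknown dense $m\times m$ matrix. Learning this matrix takes $m$ snapshots even if the signal is known. We prove that far fewer can suffice to recover the signal. For unknown gains following an arbitrary orthogonal mixing, a non-convex descent recovers an $n$-dimensional signal and the gains exactly from $O(\sqrt{n+m}+n/m)$ Gaussian snapshots, and this order is optimal. For an arbitrary well-conditioned matrix, we determine the minimax error up to constants for every $n$, $m$ and number of snapshots, and attain it by an eigenvector computation. A model-free estimator extends the approach to non-linear and noisy sensors.**

## 1 Introduction

Cambareri and Jacques [1] proposed to overcome a fixed, unknown error in a sensing device by redrawing the random sensing operator, with no training signal. They analysed the case in which each sensor has an unknown gain. Physical devices also mix their channels, for instance by mutual coupling [3] or by propagation in a scattering medium [4]. We therefore consider $p$ snapshots

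$$y_l=DA_lx,\qquad l\in[p],\tag{1}$$

where the known matrices $A_l\in\mathbb R^{m\times n}$ have i.i.d. $\mathcal N(0,1)$ entries and $n\ge2$. The signal $x$ is an unknown unit vector. The unknown matrix $D$ belongs to

$$\mathcal C_\rho:=\{D\in\mathbb R^{m\times m}:\text{ all singular values lie in }[1-\rho,1+\rho]\}$$

for some fixed $\rho\in(0,1)$. It need not be close to any known matrix. The sign of $x$ is lost, so we measure errors by $\Delta(\xi,x):=\min_\pm\|\xi\pm x\|^2$.

For diagonal $D$, the long version [2] of [1] obtains exact recovery when $mp$ exceeds $m+n$ by logarithmic factors. Lifting [5], regularised gradient descent [6], message passing [7] and linearisation through $D^{-1}$ [8–10] treat related models. All of these methods estimate the model error together with the signal, so they use at least as many measurements as there are unknowns. For (1), that would require the *deficit*

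$$\kappa:=m^2+n-1-mp$$

to be non-positive, and hence $p>m$.

We show that this count does not govern the recovery of $x$. When $m=n$, as in the imaging example of [1], the relevant number of snapshots is of order $\sqrt n$ rather than $n$. Table 1 summarises the results.

| Model error | Result | Statement |
|---|---|---|
| Gains after an arbitrary orthogonal mixing | Exact recovery of signal and gains from the optimal order of $\sqrt{n+m}+n/m$ snapshots | Theorem 1 |
| Arbitrary $D\in\mathcal C_\rho$ | Minimax squared error of order $\min\{1,n\kappa_+/(mp)^2\}$, with a correction at $p=m$ | Theorem 2 |
| Lipschitz, noisy distortion with a non-degenerate linear part | Minimax squared error of order $\min\{1,n/p^2+n/(mp)\}$ | Corollary 1 |

Table 1: Recovery of the signal through an unknown distortion.

Several ingredients come from other problems. Uniqueness of recovery from Gram matrices, under generic priors, is studied in [11]. Our initialisation is a form of inverse regression [12], with the split-sample products used in meta-learning [13]. Its rate resembles that for the short singular vector of a rectangular spiked matrix [14]. We condition on the signal direction as in [15], and our descent argument follows the analysis of Polyak's method for phase retrieval in [16]. The case $\kappa\le0$ is a direct adaptation of [8–10]. To our knowledge, the guarantees for $\kappa>0$ and the matching minimax lower bound are new.

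Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_*$ is the nuclear norm, and $\mathrm{Sym}_p$ is the space of symmetric $p\times p$ matrices. Positive constants $C,c$, including those implicit in $\lesssim$ and $\asymp$, depend at most on $\rho$. Proofs are in the appendices.

## 2 A Non-Convex Approach

Define

$$\mathcal A(\xi):=[A_1\xi,\dots,A_p\xi],\qquad \mathcal G(\xi):=\mathcal A(\xi)^\top\mathcal A(\xi),\qquad Z:=\mathcal A(x),$$

so that the data are $Y=DZ$. For $M\in\mathrm{Sym}_p$, let $Q(M):=\sum_{l,l'}M_{ll'}A_l^\top A_{l'}$. Then $\xi^\top Q(M)\xi=\langle\mathcal G(\xi),M\rangle$.

Since $D$ is invertible, $x$ belongs to the known subspace

$$\mathcal E:=\{\xi\in\mathbb R^n:\mathcal A(\xi)u=0\text{ for all }u\in\ker Y\}.$$

This is what linearisation provides, and it gives no information when $p\le m$. We use instead the quadratic relation

$$\mathcal G(x)=Y^\top(DD^\top)^{-1}Y,\tag{2}$$

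which involves $D$ only through $DD^\top$.

Suppose that $(DD^\top)^{-1}$ lies in a known subspace $\mathcal S\subset\mathrm{Sym}_m$ of dimension $h$. The main example is $D=\mathrm{diag}(d)U$, with positive gains $d$ and an arbitrary orthogonal matrix $U$. There $\mathcal S$ consists of the diagonal matrices and $h=m$. An unknown circular convolution in place of $\mathrm{diag}(d)$ is also covered, with $h\le m$.

Set $\mathcal L:=Y^\top\mathcal SY+\mathbb RI_p$ and $\Theta:=p\sqrt{mp}$. On $\mathrm{Sym}_p$, define the seminorm

$$|B|_{\mathcal L}:=\frac1\Theta\min_{B'\in\mathcal L}\|B-B'\|_*=\frac1\Theta\max_{M\in\mathcal L^\perp,\ \|M\|\le1}\langle B,M\rangle.\tag{3}$$

Our objective is the non-convex function $f(\xi):=|\mathcal G(\xi)|_{\mathcal L}$, which vanishes at $x$ by (2). Including $I_p$ in $\mathcal L$ removes the mean $m\|\xi\|^2I_p$ of $\mathcal G(\xi)$, which would otherwise dominate when $p\ll m$.

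To initialise, put $q:=\lfloor p/2\rfloor$ and let $\xi_0$ be a unit eigenvector for the largest eigenvalue of

$$\sum_{l=1}^q\ \sum_{l'=q+1}^{2q}\langle y_l,y_{l'}\rangle\big(A_l^\top A_{l'}+A_{l'}^\top A_l\big).\tag{4}$$

We then minimise $f$ on the hyperplane $\langle\xi,\xi_0\rangle=1$.

> 1: Compute $\xi_0$ from (4) and set $k:=0$.
> 2: **while** $f(\xi_k)>0$ **do**
> 3: $\quad M_k:=$ a maximiser in (3) for $B=\mathcal G(\xi_k)$
> 4: $\quad v_k:=2\Theta^{-1}(I_n-\xi_0\xi_0^\top)Q(M_k)\xi_k$
> 5: $\quad \xi_{k+1}:=\xi_k-f(\xi_k)v_k/\|v_k\|^2$, and $k:=k+1$
> 6: **end while**

Algorithm 1: Blind recovery by projected subgradient descent.

Step 3 is a semidefinite program in a $p\times p$ matrix. No estimate of $D$ is formed.

## 3 Recovery Guarantees

The initialisation needs neither the subspace $\mathcal S$ nor linearity. Consider the more general stationary model

$$y_l=\Psi(z_l,\nu_l)\in\mathbb R^m,\qquad z_l:=A_lx,\tag{5}$$

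where the $\nu_l$ are independent standard Gaussian noise vectors. The unknown map $\Psi$ is 1-Lipschitz and $\mathbb Ey_l=0$. These two normalisations lose no generality among Lipschitz maps. Indeed, $\xi_0$ is invariant under scaling of the data, and the mean is removed by differencing pairs of snapshots and their matrices.

Assume that $J:=\mathbb E[y_lz_l^\top]\ne0$, and define

$$r:=\frac{\|J\|_F^4}{\mathbb E\|y_l\|^2},\qquad N:=\frac{rp^2}{m+p}.$$

For (1) with any $D\neq0$, scaling by $\|D\|$ gives the stable rank $r=\|D\|_F^2/\|D\|^2$. Thus $r\asymp m$ on $\mathcal C_\rho$. By Gaussian integration by parts, this order persists if each sensor also applies its own response curve, with slopes between fixed positive bounds, and adds noise of bounded variance.

**Proposition 1** (Model-Free Initialisation)**.** *Under (5) with $p\ge2$, we have $\mathbb E\Delta(\xi_0,x)\le Cn/N$. Moreover, if $\epsilon\in(0,1)$ and $N\ge C\epsilon^{-2}n$, then $|\tan\angle(\xi_0,x)|\le\epsilon$ with probability at least $1-Ce^{-c\epsilon^2N}-Ce^{-(m+p)}$.*

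We now return to (1). For $w\perp x$, let $\Lambda(w):=Z^\top\mathcal A(w)+\mathcal A(w)^\top Z$ be the derivative of $\mathcal G$ at $x$ in the direction $w$.

**Proposition 2** (Regularity Condition)**.** *There are absolute constants $0<\eta\le L$ with the following property. If $C\sqrt{n+h}\le p\le2m$, then with probability at least $1-Ce^{-c\min\{m,p^2\}}$,*

$$f(\xi)\le L\|\xi\|^2\quad\text{for all }\xi,\qquad |\Lambda(w)|_{\mathcal L}\ge2\eta\|w\|\quad\text{for all }w\perp x.$$

Proposition 2 gives a basin of attraction of constant radius, and Proposition 1 places $\xi_0$ inside it.

**Theorem 1** (Exact Recovery through Unknown Mixing)**.** *Let $D\in\mathcal C_\rho$ with $(DD^\top)^{-1}\in\mathcal S$, and let*

$$p\ge C\big(\sqrt{n+h}+n/m\big).$$

*If $\kappa\le0$, then $\mathcal E=\mathbb Rx$ almost surely. If $\kappa>0$, then with probability at least $1-Ce^{-c\min\{m,p^2\}}$, all iterates of Algorithm 1 satisfy*

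$$\Delta\Big(\frac{\xi_k}{\|\xi_k\|},x\Big)\le\Big(1-\frac{\eta^2}{32L^2}\Big)^k.$$

*In either case, if $D=\mathrm{diag}(d)U$ and $\mathcal S$ is the space of diagonal matrices, then $\gamma=(d_i^{-2})_{i\in[m]}$ is almost surely the unique solution of the linear system $Y^\top\mathrm{diag}(\gamma)Y=\mathcal G(x)$.*

For $D=\mathrm{diag}(d)U$, the order $\sqrt{n+m}+n/m$ is optimal. Appendix C shows that a generic pair $(x,d)$ is not even locally identifiable unless

$$\min\{p(p+1)/2,\ mp\}\ge n+m-1.\tag{6}$$

When $p<m$, the matrix $U$ remains undetermined even though $x$ and $d$ are recovered exactly.

## 4 The Phase Transition for Arbitrary Cross-Talk

We next drop the subspace $\mathcal S$ and assume only that $D\in\mathcal C_\rho$. Define the minimax risk

$$\mathcal R:=\inf_{\hat x}\ \sup_{\|x\|=1,\ D\in\mathcal C_\rho}\mathbb E\Delta(\hat x,x),$$

where $\hat x$ ranges over all estimators based on $(A_l,y_l)_{l\in[p]}$.

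**Theorem 2** (Minimax Error)**.** *For all $n\ge2$ and $m,p\ge1$,*

$$\mathcal R\asymp\min\left\{1,\ \frac{n\big[(m^2+n-1-mp)_++m\mathbf 1_{\{p=m\}}\big]}{(mp)^2}\right\}.\tag{7}$$

*The upper bound is attained using singular value and eigenvalue decompositions only.*

For $p\le m/2$, the risk is of order $\min\{1,n/p^2\}$, however large $m$ is. As $p$ approaches $m+(n-1)/m$, it falls in proportion to the deficit. It vanishes exactly when $\kappa\le0$.

Near $p=m$, the bound of Proposition 1 is no longer optimal. In that range $Y$ has very small singular values, and $Z$ nearly annihilates the corresponding singular vectors. Our estimator treats those vectors as an approximate kernel.

Theorem 2 also shows that Proposition 1 cannot be improved over the class of non-degenerate distortions.

**Corollary 1** (General Stationary Distortions)**.** *Over all models (5) with $r\ge m/9$, the minimax risk is of order $\min\{1,\ n/p^2+n/(mp)\}$.*

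## 5 Conclusion

Random snapshots can reveal a signal long before they determine the device that distorts it. For arbitrary well-conditioned cross-talk, the attainable error is given by (7). For orthogonal mixing followed by unknown gains, recovery is exact at the optimal order of snapshots.

Our guarantees hold for each fixed signal and distortion. They use Gaussian sensing matrices, whereas [1] allows sub-Gaussian ones, and Theorems 1 and 2 concern noiseless data. Structured sensing matrices and the sharp dependence on $\rho$ are not treated here.

## Appendix A: A Spectral Lemma

We use Gaussian concentration, covering numbers and standard bounds on Gaussian matrices as in [17]. A linear map is *standard Gaussian* if its matrix in orthonormal bases has i.i.d. $\mathcal N(0,1)$ entries. In both (1) and (5), the restriction of $\mathcal A$ to $x^\perp$ is standard Gaussian and independent of $(Z,Y)$.

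Let $\mathcal B:\mathbb R^{n'}\to\mathbb R^{m\times j}$ be standard Gaussian and fix $M\in\mathrm{Sym}_j$. Bernstein's inequality and a $1/4$-net of the sphere give, for $t\ge n'$,

$$\sup_{\|w\|=1}\big|\langle\mathcal B(w)^\top\mathcal B(w)-mI,M\rangle\big|\le C\big(\sqrt{mt}\,\|M\|_F+t\|M\|\big)\tag{8}$$

with probability at least $1-2e^{-t}$.

**Lemma 1.** *Let $x$ be a unit vector in a Euclidean space of dimension $n'+1$. Let $\mathcal B$ be a linear map from this space to $\mathbb R^{m\times j}$, standard Gaussian on $x^\perp$, with $X:=\mathcal B(x)$ deterministic. Fix $M\in\mathrm{Sym}_j$ such that*

$$g:=\langle X^\top X-mI,M\rangle>0,\qquad T:=\min\Big\{\frac{g^2}{m\|M\|_F^2},\frac g{\|M\|}\Big\}\ge Cn'.$$

*Let $\hat x$ maximise $\langle\mathcal B(\xi)^\top\mathcal B(\xi),M\rangle$ over unit vectors. There is a variable $\chi\sim\chi^2_{n'}$ such that, with probability at least $1-2e^{-cT}$,*

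$$\Delta(\hat x,x)\le\tan^2\angle(\hat x,x)\le4\|XM\|_F^2\,\chi/g^2.$$

*Proof.* After subtracting $m\,\mathrm{tr}(M)I$, the matrix of the quadratic form is $gxx^\top+x\beta^\top+\beta x^\top+W$. Here $W$ acts on $x^\perp$, and $\beta\in x^\perp$ is defined by $\langle\beta,w\rangle=\langle\mathcal B(w),XM\rangle$. Thus $\|\beta\|^2=\|XM\|_F^2\chi$.

By (8) with $t=cT$, we have $\|W\|\le g/2$ with the stated probability. Write $\hat x=\alpha x+w$ with $w\perp x$. The largest eigenvalue $\lambda$ is at least $g$, and $(\lambda I-W)w=\alpha\beta$. Hence $\|w\|\le2|\alpha|\|\beta\|/g$. ∎

We also record the structure of $\mathcal E$ under (1). Condition on $Z$. The space $\ker Y=\ker Z$ has dimension $(p-m)_+$, so $\mathcal E\cap x^\perp$ is defined by $m(p-m)_+$ independent Gaussian equations. Almost surely,

$$n':=\dim\mathcal E-1=\min\{n-1,\kappa_+\}.\tag{9}$$

Let $V$ be a function of $Y$ whose columns are orthonormal and orthogonal to $\ker Y$. On $x^\perp$, the map $\mathcal A(\cdot)V$ is independent of those equations. Therefore Lemma 1 applies to $\mathcal A(\cdot)V$ on $\mathcal E$, conditionally on $(Z,\mathcal E)$.

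## Appendix B: Proof of Proposition 1

We use the following form of the Hanson–Wright inequality [18]. If $X$ is a centred, $\sqrt2$-Lipschitz image of a standard Gaussian vector, then for every matrix $B$,

$$\mathbb P\big(|X^\top BX-\mathbb EX^\top BX|>t\big)\le2\exp\big(-c\min\{t^2/\|B\|_F^2,\ t/\|B\|\}\big).\tag{10}$$

This applies to any stack of the vectors $(y_l,z_l)$.

Put $a:=\|J\|_F^2$ and $b:=\mathbb E\|y_l\|^2$. The Gaussian Poincaré inequality gives $\mathbb Ey_ly_l^\top\preceq I$, so $\|J\|\le1$ and $b\le m$. Bessel's inequality gives $a\le b$. Hence $r=a^2/b\le a$ and $N\le3qa$.

Let $Y_1,Z_1$ contain the first $q$ snapshots and $Y_2,Z_2$ the next $q$. We discard the last snapshot if $p$ is odd. The matrix (4) is $Q(M)$ for

$$M=\begin{pmatrix}0&Y_1^\top Y_2\\Y_2^\top Y_1&0\end{pmatrix},\qquad\text{with}\qquad g=2\sum_{l=q+1}^{2q}y_l^\top(Y_1Z_1^\top)z_l .$$

Gaussian concentration and a net argument bound the spectral norms of $Y_1,Y_2,Z_1,Z_2$ by $C\sqrt{m+p}$, except with probability $Ce^{-(m+p)}$. Gaussian concentration and (10) also give, except with probability $Ce^{-cqa}$,

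$$\|Y_1\|_F^2\le4qb,\qquad \langle Y_1Z_1^\top,J\rangle=\sum_{l\le q}y_l^\top Jz_l\ge qa/2.$$

Condition on a first half satisfying these bounds. Then $g$ has mean at least $q^2a$, and

$$\|Y_1Z_1^\top\|_F^2\lesssim qb(m+p),\qquad\|Y_1Z_1^\top\|\lesssim m+p.$$

Inequality (10), applied to $q$ diagonal copies of this matrix, gives $g\ge q^2a/2$ except with probability $2e^{-cN}$.

Under the same conditioning, $\|Y_1^\top Y_2\|_F$ has mean at most $\sqrt q\|Y_1\|_F$ and Lipschitz constant at most $\|Y_1\|$. It is therefore at most $3q\sqrt b$, except with probability $e^{-cN}$.

On all these events,

$$g\gtrsim q^2a,\qquad\|M\|_F^2\lesssim q^2b,\qquad\|M\|\lesssim m+p,\qquad\|ZM\|_F^2\lesssim(m+p)q^2b.$$

Apply Lemma 1 conditionally on $(Z,Y)$. We have $T\gtrsim N$. If $N\ge Cn$, it follows that $\tan^2\angle(\xi_0,x)\le C\chi/N$ with $\chi\sim\chi^2_{n-1}$, outside an event of probability $Ce^{-cN}+Ce^{-(m+p)}$.

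The chi-square tail bound gives the probability statement. The exceptional probability is $O(1/N)$ because $N\le mp$, which gives the bound in expectation. If $N<Cn$, that bound follows from $\Delta\le2$. ∎

## Appendix C: Proofs for Exact Recovery

**Proof of Proposition 2.** The spectral unit ball of $\mathrm{Sym}_p$ has a $1/2$-net of size at most $5^{p^2}$. Apply (8) to $\mathcal A$ and to each point of this net, with $t=Cp^2$. Since $\|M\|_F\le\sqrt p$ and $p\le2m$, with probability at least $1-2e^{-p^2}$,

$$\big\|\mathcal G(\xi)-m\|\xi\|^2I\big\|_*\le L\Theta\|\xi\|^2\quad\text{for all }\xi.\tag{11}$$

As $I\in\mathcal L$, this proves the first inequality. The identity $2\Lambda(w)=\mathcal G(x+w)-\mathcal G(x-w)$ also gives $\|\Lambda(w)\|_*\le2L\Theta$ for every unit $w\perp x$.

For the second inequality, condition on $Z$, which fixes $\mathcal L$. With the required probability, $\|Z\|\lesssim\sqrt m$ and $\|Z\|_F^2\asymp mp$. Fix a unit vector $w\perp x$. Then $\Lambda(w)=Z^\top G+G^\top Z$ with $G$ standard Gaussian, so

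$$\mathbb E\|\Lambda(w)\|_F^2=2(p+1)\|Z\|_F^2\gtrsim mp^2,\qquad\mathbb E\|\Lambda(w)\|\le2\big(\|Z\|_F+\sqrt p\|Z\|\big)\lesssim\sqrt{mp}.$$

Using $\|B\|_F^2\le\|B\|\|B\|_*$, Cauchy–Schwarz and the equivalence of Gaussian moments, we obtain

$$\mathbb E\|\Lambda(w)\|_*\ge\frac{(\mathbb E\|\Lambda(w)\|_F)^2}{\mathbb E\|\Lambda(w)\|}\ge12\eta\Theta$$

for an absolute constant $\eta\in(0,L]$.

The law of $\Lambda(w)$ is symmetric, so also $\mathbb E\|\Lambda(w)-B\|_*\ge12\eta\Theta$ for every fixed $B$. This norm is a $2\|Z\|_F$-Lipschitz function of $G$. Hence

$$\mathbb P\big(\|\Lambda(w)-B\|_*\le6\eta\Theta\big)\le e^{-cp^2}.$$

Take an $\eta/L$-net of the unit sphere of $x^\perp$. Take also a $2\eta\Theta$-net, in nuclear norm, of the ball $\{B\in\mathcal L:\|B\|_*\le4L\Theta\}$. Since $\dim\mathcal L\le h+1$, there are at most $e^{C(n+h)}$ pairs. A union bound shows that $\|\Lambda(w)-B\|_*>6\eta\Theta$ for all of them, except with probability $e^{-cp^2}$.

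On (11), for any unit $w\perp x$, a point of $\mathcal L$ nearest to $\Lambda(w)$ lies in that ball. Each of the two net approximations costs at most $2\eta\Theta$. Thus $|\Lambda(w)|_{\mathcal L}\ge2\eta$. ∎

**Proof of Theorem 1.** The case $\kappa\le0$ follows from (9). If $\kappa>0$, then $p<m+n/m\le m+p/2$, so $p\le2m$ and $N\gtrsim p^2$. We may therefore assume the conclusions of Proposition 2, and of Proposition 1 with $\epsilon=\eta/(4L)$.

Put $\alpha:=\langle x,\xi_0\rangle$ and $x^\star:=x/\alpha$. Then $\|\xi_0-x^\star\|=|\tan\angle(\xi_0,x)|\le\epsilon$.

Suppose that $e:=\xi_k-x^\star$ satisfies $0<\|e\|\le\epsilon$, and let $w$ be its projection on $x^\perp$. Since $e\perp\xi_0$, we have $\|w\|\ge|\alpha|\|e\|$. Since $\mathcal G(x)\in\mathcal L$,

$$\mathcal G(\xi_k)=\alpha^{-1}\Lambda(w)+\mathcal G(e)\pmod{\mathcal L}.$$

It follows that

$$f(\xi_k)\ge2\eta\|e\|-L\|e\|^2\ge\eta\|e\|\ge4L\|e\|^2.$$

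Let $Q_k:=Q(M_k)/\Theta$. By (3), $|\xi^\top Q_k\xi|\le f(\xi)$ for all $\xi$, and $\xi_k^\top Q_k\xi_k=f(\xi_k)$. In particular, $\|Q_k\|\le L$ and $x^{\star\top}Q_kx^\star=0$. Substituting $x^\star=\xi_k-e$ in the last identity gives

$$\langle v_k,e\rangle=f(\xi_k)+e^\top Q_ke\ge\tfrac34f(\xi_k)>0.$$

Also $\|\xi_k\|\le1+2\epsilon\le2$, so $\|v_k\|\le4L$. Therefore

$$\|\xi_{k+1}-x^\star\|^2\le\|e\|^2-\frac{f(\xi_k)^2}{2\|v_k\|^2}\le\Big(1-\frac{\eta^2}{32L^2}\Big)\|e\|^2.$$

The rate follows by induction. Both $\xi_k$ and $x^\star$ have norm at least one, so normalising them does not increase their distance.

Finally, let $D=\mathrm{diag}(d)U$. The rows of $Y$ are then independent non-degenerate Gaussian vectors. A non-zero quadratic form vanishes only on a null set, so the outer product of each row with itself almost surely avoids any given proper subspace of $\mathrm{Sym}_p$. Since $m\le p(p+1)/2$, these $m$ matrices are linearly independent. Together with (2), this proves the claim on the gains. ∎

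**Proof of the necessary condition (6).** Let $j:=\min\{m,p\}$. For almost every $\mathcal A$ and $x$, the matrix $\mathcal A(x)$ has rank $j$. The analytic map $(x,d,U)\mapsto\mathrm{diag}(d)U\mathcal A(x)$ has locally constant rank almost everywhere. At such points, its fibres have dimension at least $n-1+m+\binom m2-mp$.

With $(x,d)$ fixed, the admissible $U$ form a manifold of dimension $\binom{m-j}2$. Local uniqueness of $(x,d)$ therefore requires

$$n+m-1\le mp-\binom m2+\binom{m-j}2.$$

The right-hand side is at most $\min\{p(p+1)/2,mp\}$. ∎

## Appendix D: The Upper Bound in Theorem 2

By (9), we may assume $\kappa\ge1$. Put $s:=|p-m|$. We fix a large constant $C_0$, then a small constant $c_1$, and set $c_0:=c_1/(8C_0)$. All our estimators are unit vectors, so $\Delta\le2$ always holds.

**Case 1: $p\le(1-c_0)m$.** Proposition 1 gives $\mathbb E\Delta(\xi_0,x)\lesssim n/p^2$. For $p=1$, any unit vector satisfies this bound. Since $\kappa\ge c_0m^2$, we obtain (7).

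**Case 2: $p\ge(1+c_0)m$.** Let $\hat x$ maximise $\|\mathcal A(\xi)\|_F$ over unit vectors of $\mathcal E$. On $\mathcal E$ this norm equals $\|\mathcal A(\xi)V\|_F$, where $V$ is an orthonormal basis of the row space of $Y$. We apply Lemma 1 with $M=I_m$ and $n'=\kappa$.

Here $s\gtrsim p$, so $\big|\|Z\|_F^2-mp\big|\le ms/2$ except with probability $2e^{-cmp}$. On this event, $g=\|Z\|_F^2-m^2\gtrsim mp$ and $T\gtrsim mp$. If $\kappa\le cmp$, the lemma gives

$$\mathbb E\Delta(\hat x,x)\lesssim\frac\kappa{mp}+e^{-cmp}\lesssim\frac\kappa{mp}.$$

For larger $\kappa$ the same bound is trivial. Since $n>ms\gtrsim mp$, we obtain (7).

**Case 3: $s<c_0m$.** Put $j_0:=\lceil C_0n/m\rceil$.

Suppose first that $j_0>c_1m$. Then either $m<2/c_1$, or $n>c_1m^2/(2C_0)$. In the second case $ms\le n/4$, so $\kappa\ge n/4$. In both cases the right-hand side of (7) is bounded below by a constant, and any unit vector suffices.

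Now suppose that $j_0\le c_1m$, and set $j:=s+j_0\le2c_1m$. Let $V$ contain the right singular vectors of $Y$ for its $j$ smallest non-zero singular values. Let $\hat x$ minimise $\|\mathcal A(\xi)V\|_F$ over unit vectors of $\mathcal E$.

Write $\sigma$ for the $j$-th smallest non-zero singular value of $Z$. Then

$$\|ZV\|_F^2\le\frac{\|YV\|_F^2}{(1-\rho)^2}\le\Big(\frac{1+\rho}{1-\rho}\Big)^2j\sigma^2.\tag{12}$$

We use the following theorem of Wei [19]. For $t\ge1$, the $l$-th smallest singular value of a $u\times u$ standard Gaussian matrix exceeds $Ctl/\sqrt u$ with probability at most $e^{-ctl}$.

Complete $Z$ to a square Gaussian matrix of size $\max\{m,p\}$. By interlacing, $\sigma$ is at most the $(j+s)$-th smallest singular value of that matrix. Since $s\le j$,

$$\mathbb P(\sigma>Ctj/\sqrt m)\le e^{-ctj}\qquad(t\ge1).$$

With (12), this gives $\mathbb E\|ZV\|_F^2\lesssim j^3/m$. If $c_1$ is small enough, we may also take $t$ to be a small multiple of $m/j$. This gives $\|ZV\|_F^2\le mj/2$ except with probability $e^{-cm}$.

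On that event, Lemma 1 applies with $M=-I_j$, because $g\ge mj/2$ and $T\ge mj/4\ge C_0n/4$. Hence

$$\mathbb E\Delta(\hat x,x)\lesssim\frac{n'j^3/m}{(mj)^2}+e^{-cm}\lesssim\frac{n'j}{m^3}\lesssim\frac{n'\,[m(s+1)+n]}{(mp)^2}.$$

If $p\le m$, then $n'=n-1$ and $m(s+1)+n\lesssim\kappa+m\mathbf 1_{\{p=m\}}$. If $p>m$, then $n'=\kappa$ and $m(s+1)\le2n$. Both give (7). ∎

## Appendix E: The Lower Bound in Theorem 2

We choose $D$ at random so that a small change of the signal can be absorbed by a change of $D$. For $p>m$, we first account for the exact linear constraints that define $\mathcal E$. We write $\mathrm{TV}$ for total variation distance.

### E.1 Three auxiliary facts

The first is a form of Assouad's lemma [20].

**Lemma 2.** *Let $(P_x)$ be laws indexed by the unit sphere of $\mathbb R^{n'+1}$. Suppose that $\mathrm{TV}(P_x,P_{x'})\le1/2$ whenever $\angle(x,x')\le\theta_0$. Then every estimator satisfies $\sup_x\mathbb E\Delta(\hat x,x)\gtrsim\min\{1,n'\theta_0^2\}$.*

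*Proof.* Let $a^2:=\min\{\theta_0^2/\pi^2,1/(4n')\}$ and $x_\omega:=(a\omega,\sqrt{1-n'a^2})$ for $\omega\in\{\pm1\}^{n'}$. These vectors have positive inner products. Thus $\Delta(x_\omega,x_{\omega'})=4a^2d_H(\omega,\omega')$, where $d_H$ is the Hamming distance.

Let $\hat\omega$ minimise $\Delta(\hat x,x_{\hat\omega})$. The triangle inequality for $\sqrt\Delta$ gives $\Delta(\hat x,x_\omega)\ge a^2d_H(\hat\omega,\omega)$. Neighbouring vertices are at angle at most $\theta_0$. For uniform $\omega$, each coordinate of $\hat\omega$ is therefore wrong with probability at least $1/4$. ∎

We now define the prior. Let $W$ be standard Gaussian in $(\mathrm{Sym}_m,\|\cdot\|_F)$. Choose $\tau=c\rho/\sqrt m$ so that $\mathbb P(\|\tau W\|>\rho)\le1/20$. Put $\Sigma:=I+\tau W$ if $\|\tau W\|\le\rho$, and $\Sigma:=I$ otherwise. With $U$ an independent Haar orthogonal matrix, set $D:=U\Sigma^{1/2}\in\mathcal C_\rho$.

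**Lemma 3.** *Let $X,X'\in\mathbb R^{m\times j}$ be fixed, with $X$ of rank $j\le m$. Put $S:=X^\top X$ and $H:=S^{-1/2}X'^\top X'S^{-1/2}-I$. Under this prior,*

$$\mathrm{TV}(DX,DX')\le\tfrac1{10}+C\sqrt m\,\|H\|_F.$$

*Proof.* We may assume $\|H\|\le1/2$, since otherwise the bound is trivial. As $U$ is Haar, the law of $DX$ is obtained from that of $X^\top\Sigma X$ by a Markov kernel that does not depend on $X$. It is thus enough to compare the Gram matrices. Replacing $\Sigma$ by $I+\tau W$ in both costs at most $1/10$.

Let $F:=I_j+\tau W_j$, with $W_j$ standard Gaussian in $\mathrm{Sym}_j$. Multiply both Gram matrices by $S^{-1/2}$ on each side. By orthogonal invariance, their laws become those of $F$ and $(I+H)^{1/2}F(I+H)^{1/2}$, and we may take $H=\mathrm{diag}(\lambda_1,\dots,\lambda_j)$.

Both matrices then have independent Gaussian entries on and above the diagonal. The diagonal means differ by $\lambda_i$, and the variances have ratios $(1+\lambda_i)(1+\lambda_{i'})\in[1/4,9/4]$. The Kullback–Leibler divergence is at most

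$$\frac{\|H\|_F^2}{2\tau^2}+C\sum_{i\le i'}(\lambda_i^2+\lambda_{i'}^2)\lesssim m\|H\|_F^2.$$

Pinsker's inequality completes the proof. ∎

Below, $X=O_P(a)$ means that $\mathbb P(|X|>ta)\to0$ as $t\to\infty$, uniformly in the dimensions, the angles and $\epsilon$. If $S$ is a $j\times j$ standard Wishart matrix with $j+s$ degrees of freedom, $s\ge0$, then

$$\mathrm{tr}\,S^{-1}=O_P\big(j/(s+1)\big).\tag{13}$$

Indeed, let $\zeta$ be an independent standard Gaussian vector. Then $\zeta^\top S^{-1}\zeta$ has the law of $\|\zeta\|^2/\chi^2_{s+1}$, which is $O_P(j/(s+1))$. Given $S$, the Paley–Zygmund inequality shows that $\zeta^\top S^{-1}\zeta\ge\frac12\mathrm{tr}\,S^{-1}$ with probability at least $1/12$. This proves (13).

### E.2 A local bound

Assume $\kappa\ge1$, put $s:=|p-m|$, and let $n'$ be as in (9). We claim that

$$\mathcal R\gtrsim\min\Big\{1,\frac{n'(s+1)}{mp^2}\Big\}.\tag{14}$$

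We apply Lemma 2 with $\theta_0^2:=\epsilon^2(s+1)/(mp^2)$, for a small constant $\epsilon\in(0,1)$.

**The case $p\le m$.** Let $P_x$ be the law of the data under our prior on $D$. If $x,x'$ are at angle $\theta\le\theta_0$, then $\mathcal A(x')=\cos\theta\,Z+\sin\theta\,G$, with $G$ standard Gaussian and independent of $Z$.

Write $Z=OS^{1/2}$ with $S=Z^\top Z$. The matrix $H$ of Lemma 3 is

$$H=\sin\theta\cos\theta\,\big(O^\top GS^{-1/2}+S^{-1/2}G^\top O\big)+\sin^2\theta\;S^{-1/2}(G^\top G-S)S^{-1/2}.$$

Given $Z$, the mean of $\|O^\top GS^{-1/2}\|_F^2$ is $p\,\mathrm{tr}\,S^{-1}$. The second term has Frobenius norm at most $\theta^2\|G^\top G-S\|\,\mathrm{tr}\,S^{-1}$. Moreover, $\|G^\top G-S\|=O_P(\sqrt{mp})$, since each of the two matrices is within this distance of $mI$. By (13),

$$\sqrt m\,\|H\|_F=O_P\Big(\frac{\theta_0p\sqrt m}{\sqrt{s+1}}+\frac{\theta_0^2mp^{3/2}}{s+1}\Big)=O_P(\epsilon).$$

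Apply Lemma 3 conditionally on $\mathcal A$ and average. For small $\epsilon$, we get $\mathrm{TV}(P_x,P_{x'})\le1/2$, which proves (14).

**The case $p>m$: reduction.** Consider a reduced experiment with an unknown unit vector $u\in\mathbb R^{\kappa+1}$. One observes a linear map $\mathcal B:\mathbb R^{\kappa+1}\to\mathbb R^{m\times m}$ and the matrix $D\mathcal B(u)$. The law of $\mathcal B$ has density proportional to $|\det\mathcal B(u)|^s$ with respect to the standard Gaussian law. Thus $\mathcal B$ is standard Gaussian on $u^\perp$, independently of $\mathcal B(u)$. By the Wishart density formula, $\mathcal B(u)\mathcal B(u)^\top$ is Wishart with $m+s=p$ degrees of freedom.

We simulate (1) from this experiment. Note that $n=(\kappa+1)+ms$, and draw independently:

- a Haar matrix $[U_1,U_2]\in O(n)$, with blocks of $\kappa+1$ and $ms$ columns;
- a Haar matrix $O\in O(p)$;
- a standard Gaussian map $\mathcal B':\mathbb R^{ms}\to\mathbb R^{m\times m}$;
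- the square root $R$ of an $ms\times ms$ Wishart matrix with $n-1$ degrees of freedom.

Identifying $\mathbb R^{ms}$ with $\mathbb R^{m\times s}$, set $x:=U_1u$ and

$$\mathcal A(\xi):=\big[\mathcal B(U_1^\top\xi)+\mathcal B'(U_2^\top\xi),\ \ RU_2^\top\xi\big]O,\qquad Y:=[D\mathcal B(u),\ 0]O.$$

Then $Y=D\mathcal A(x)$. We check that $\mathcal A$ is standard Gaussian conditionally on $x$.

Given $x$, the frame $U_2$ is uniform in $x^\perp$. By the polar decomposition, $RU_2^\top$ is standard Gaussian on $x^\perp$. Given $(U_1,U_2,R)$, the first block is standard Gaussian on $x^\perp$ and independent of its value $\mathcal B(u)$ at $x$. Hence $\mathcal A$ is standard Gaussian on $x^\perp$, independently of $(\mathcal B(u),O)$. Finally, $\mathcal A(x)=[\mathcal B(u),0]O$ is right-orthogonally invariant, and $\mathcal A(x)\mathcal A(x)^\top$ is Wishart with $p$ degrees of freedom. So $\mathcal A(x)$ is standard Gaussian as well.

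An estimator $\hat x$ for (1) thus yields the estimator $U_1^\top\hat x$ of $u$, with no larger loss. It suffices to prove (14) for the reduced experiment.

**The case $p>m$: comparison of laws.** Let $u,u'$ be at angle $\theta\le\theta_0$, and work under the law indexed by $u$. With $X:=\mathcal B(u)$ and $G$ an independent standard Gaussian matrix,

$$\mathcal B(u')=(I+B)X,\qquad B:=(\cos\theta-1)I+\sin\theta\,GX^{-1}.$$

By (13), $\theta\|X^{-1}\|_F=O_P(\epsilon/p)$. Also $m\theta^2\le\epsilon^2/p$. Therefore

$$\mathrm{tr}\,B=O_P(\epsilon/p),\qquad\|B\|_F=O_P(\epsilon\sqrt m/p).$$

The likelihood ratio between the two laws of $\mathcal B$ is $|\det(I+B)|^s$. When $\|B\|_F\le1/2$, its logarithm is bounded in absolute value by

$$s\big(|\mathrm{tr}\,B|+\|B\|_F^2\big)=O_P(\epsilon).$$

The total variation distance between these laws thus tends to zero with $\epsilon$, uniformly in the dimensions.

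Given $\mathcal B$, the matrix $H$ of Lemma 3 is orthogonally similar to $B+B^\top+B^\top B$. Since $m<p$, we have $\sqrt m\|H\|_F=O_P(\epsilon)$. For small $\epsilon$, the joint laws of the observations are therefore within total variation $1/2$. Lemma 2 gives (14).

### E.3 Conclusion

If $n\le8m(s+1)$, then $n(\kappa+m\mathbf 1_{\{p=m\}})\lesssim n'm(s+1)$, whether $p\le m$ or $p>m$. In this case (14) gives the lower bound in (7).

If $n>8m(s+1)$, put $s':=\lfloor n/(2m)\rfloor$ and $p':=m+s'\ge p$. Additional snapshots cannot increase the minimax risk. At $p'$ the deficit is at least $n/4$, while $m(s'+1)\ge n/2$ and $mp'\le mp+n$. Applying (14) at $p'$ gives

$$\mathcal R\gtrsim\frac{n^2}{(mp+n)^2}\gtrsim\min\Big\{1,\frac{n^2}{(mp)^2}\Big\}.$$

Here $\kappa+m\mathbf 1_{\{p=m\}}\le2n$, so (7) follows again. This completes the proof of Theorem 2. ∎

**Proof of Corollary 1.** The upper bound is Proposition 1, and is trivial for $p=1$.

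The class contains $\Psi(z)=\frac23Dz$ for every $D\in\mathcal C_{1/2}$. For $p\le m/2$, Theorem 2 thus gives the lower bound $c\min\{1,n/p^2\}$.

The class also contains $\Psi(z,\nu)=(z+\nu)/\sqrt2$, for which $r=m/4$. In this model the Kullback–Leibler divergence between the laws for $x$ and $x'$ is $mp\|x-x'\|^2/2$. Pinsker's inequality and Lemma 2 give the lower bound $c\min\{1,n/(mp)\}$, which covers $p>m/2$. ∎

## References

[1] V. Cambareri and L. Jacques, "A non-convex approach to blind calibration for linear random sensing models," in *Proceedings of iTWIST'16*, arXiv:1609.04167, 2016.

[2] V. Cambareri and L. Jacques, "Through the haze: a non-convex approach to blind gain calibration for linear random sensing models," arXiv:1610.09028.

[3] B. Friedlander and A. J. Weiss, "Direction finding in the presence of mutual coupling," *IEEE Transactions on Antennas and Propagation*, vol. 39, 1991.

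[4] S. M. Popoff, G. Lerosey, R. Carminati, M. Fink, A. C. Boccara, and S. Gigan, "Measuring the transmission matrix in optics," *Physical Review Letters*, vol. 104, 100601, 2010.

[5] A. Ahmed, B. Recht, and J. Romberg, "Blind deconvolution using convex programming," *IEEE Transactions on Information Theory*, vol. 60, 2014.

[6] X. Li, S. Ling, T. Strohmer, and K. Wei, "Rapid, robust, and reliable blind deconvolution via nonconvex optimization," *Applied and Computational Harmonic Analysis*, vol. 47, 2019.

[7] C. Schülke, F. Caltagirone, and L. Zdeborová, "Blind sensor calibration using approximate message passing," arXiv:1406.5903.

[8] L. Balzano and R. Nowak, "Blind calibration of networks of sensors: Theory and algorithms," in *Networked Sensing Information and Control*. Springer, 2008.

[9] R. Gribonval, G. Chardon, and L. Daudet, "Blind calibration for compressed sensing by convex optimization," arXiv:1111.7248.

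[10] S. Ling and T. Strohmer, "Self-calibration and bilinear inverse problems via linear least squares," arXiv:1611.04196.

[11] T. Bendory, N. Dym, D. Edidin, and A. Suresh, "A transversality theorem for semi-algebraic sets with application to signal recovery from the second moment and cryo-EM," arXiv preprint, 2024.

[12] K.-C. Li, "Sliced inverse regression for dimension reduction," *Journal of the American Statistical Association*, vol. 86, 1991.

[13] W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh, "Meta-learning for mixed linear regression," in *International Conference on Machine Learning*, 2020.

[14] T. T. Cai and A. Zhang, "Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics," *Annals of Statistics*, vol. 46, 2018.

[15] Y. Plan and R. Vershynin, "The generalized Lasso with non-linear observations," *IEEE Transactions on Information Theory*, vol. 62, 2016.

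[16] D. Davis, D. Drusvyatskiy, and C. Paquette, "The nonsmooth landscape of phase retrieval," *IMA Journal of Numerical Analysis*, vol. 40, 2020.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] R. Adamczak, "A note on the Hanson–Wright inequality for random vectors with dependencies," *Electronic Communications in Probability*, vol. 20, 2015.

[19] F. Wei, "Upper bound for intermediate singular values of random matrices," *Journal of Mathematical Analysis and Applications*, vol. 445, 2017.

[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
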